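# Necessary and sufficient conditions for the consistent estimation of extreme quantiles

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the tail models on which a quantile of order $p_n$, with $np_n\to0$, can be estimated with a vanishing relative error. For a model that is stable under asymptotic equivalence of quantile functions, a consistent estimator exists if and only if some deterministic approximation, however irregular, has a vanishing extrapolation error. The only obstruction is an infinite binary tree of distributions which agree on the range of the data and separate beyond it. It follows that countably many such models can always be merged, and that a model which permits $p_n=n^{-\tau}$ for one $\tau>1$ permits it for all $\tau>1$. Two applications are given. First, we find the exact extrapolation range, over all estimators, in the three sub-domains of the Gumbel domain introduced by Albert, Dutfoy and Girard. Second, for every $\tau>1$, a single estimator of the quantile of order $n^{-\tau}$ is consistent for all distributions in a domain of attraction whose tail is equivalent to an exp-log formula. The formula need not be known, and the range is sharp.

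**Keywords:** Extreme quantiles, Extrapolation error, Consistency, O-minimal structures.

**AMS 2020 subject classification:** 62G32, 62G20, 03C64.

## 1 Introduction

Let $X_1,\dots,X_n$ be a sample from a distribution function $F$, with order statistics $X_{1,n}\le\dots\le X_{n,n}$, and let $q(p)$ be the $(1-p)$th quantile of $F$. When $np_n\to0$, the quantile $q(p_n)$ lies beyond the data. Put
$$\psi(s)=\log q(e^{-s}),\qquad L_n=\log n,\qquad y_n=\log(1/p_n),\qquad \tau_n=y_n/L_n .$$
The sample gives a noisy picture of $\psi$ on $[0,L_n]$, and the target is $\psi(y_n)$. The error of the usual estimators accordingly splits into a random estimation error and a deterministic extrapolation error.

Albert, Dutfoy and Girard [2] determined when the relative extrapolation error vanishes for the Exponential Tail (ET) and Weissman approximations; see also [3]. Their conditions divide the Gumbel maximum domain of attraction, MDA(Gumbel), into three sub-domains. They are often severe: for the lognormal distribution, $\log(1/(np_n))$ has to be $o(L_n^{1/2})$ for ET and $o(L_n^{3/4})$ for Weissman. This leaves open which restrictions come from the two methods and which belong to the problem. We therefore ask:

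*Given a class of distributions and a sequence $(p_n)$, is there any estimator such that $\hat q_n/q(p_n)\to1$ in probability for every member of the class?*

Sufficient conditions are known in particular models. These include second-order conditions [6, Chapter 4], Weibull tails [12] and the log-generalized Weibull tail limit [1, 7, 8]. In the last model, de Valk [7, Theorem 4] reaches all orders $n^{-\tau}$. He obtains a vanishing relative error when the auxiliary function is bounded, which excludes lognormal and Pareto-type tails; for those, a rate condition is added. On the negative side, there are minimax lower bounds in heavy-tailed classes [13, 17] and an impossibility result for tail probabilities in the absence of any model [16].

Theorem 1 answers the question for every Borel model that is stable under asymptotic equivalence of quantile functions. The answer is deterministic: the extrapolation error is the only obstacle. This is not automatic, since an accurate approximation may be arbitrarily sensitive to noise, and the statement is false for $p_n=1/n$ (Proposition 1). In MDA(Gumbel), the best achievable error is exactly the best achievable extrapolation error, even when it is not zero (Theorem 2).

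We then compute the range in two settings. Under the assumptions of [2], no estimator goes further than $\log(1/(np_n))=O(L_n^{3/4})$ on lognormal-like tails, so that Weissman's method is nearly optimal there (Theorem 3). If the tail is instead assumed to be equivalent to some unspecified formula, every polynomial order can be reached, in all domains of attraction at once (Theorem 4).

Several ideas come from outside extreme-value theory. Topological criteria for estimating or testing a fixed parameter go back to [9, 14]. Countable decompositions are used for sequential prediction in [20], and infinite trees characterize universal learning rates in [5]. The first half of the proof of Lemma 2 is the classical argument for open graphs on Suslin sets [11]. The last step of Lemma 3 is in the spirit of Lepski's method [15]. A link between estimation and deterministic recovery is known for minimax risks in convex Gaussian models [10].

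Section 2 states the general criterion. Sections 3 and 4 contain the two applications. The proofs are in Section 5 and rely on six lemmas, which are collected in the Appendix.

## 2 Theoretical framework

Let $\mathcal D$ be the set of non-decreasing, uniformly continuous functions $\psi:[0,\infty)\to\mathbb R$. We identify $\psi$ with the distribution of $\exp\psi(E)$, where $E$ is standard exponential. Let $\mathcal D_0$ be the subset where $\psi(s+1)-\psi(s)\to0$ as $s\to\infty$.

Suppose that $F$ has a continuous quantile function, a positive endpoint and an extreme-value index $\gamma$. Then $\psi(s+t)-\psi(s)\to t\max(\gamma,0)$ locally uniformly [6, Section 1.2]. After truncating the observations from below at a small positive constant, we thus have $\psi\in\mathcal D$, and $\psi\in\mathcal D_0$ if $\gamma\le0$.

A *model* is a subset $\mathcal M$ of $\mathcal D$. It is *extrapolable* at $(p_n)$ if there is an estimator such that $\hat q_n/q(p_n)\to1$ in probability for each $\psi\in\mathcal M$. We write $\|f\|_t=\sup_{[0,t]}|f|$ and consider three assumptions.

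**(A1)** $np_n\to0$ and $p_{n+1}/p_n\to1$.

**(A2)** If $\psi\in\mathcal M$, $\chi\in\mathcal D$ and $\chi(s)-\psi(s)\to0$ as $s\to\infty$, then $\chi\in\mathcal M$.

**(A3)** For the topology of locally uniform convergence, $\mathcal M$ is a Suslin set, that is, a continuous image of a complete separable metric space.

Assumption (A2) says that the model specifies $q$ only up to asymptotic equivalence, which is also the accuracy asked of the estimator. The classes of Pareto, Weibull and log-Weibull tail-distributions in $\mathcal D$ have this property. Assumption (A3) holds for every Borel subset of $C[0,\infty)$, and it is preserved when a model is enlarged to satisfy (A2).

The next three notions involve no randomness.

**Definition 1 (Rules)** A *rule* is a sequence of arbitrary real-valued maps $R_n$, where $R_n(\psi)$ depends only on the restriction of $\psi$ to $[0,L_n]$. Its *extrapolation error* is $\psi(y_n)-R_n(\psi)$.

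The logarithms of the ET and Weissman approximations are rules. Their errors tend to zero exactly when the relative errors studied in [2] do.

**Definition 2 (Rigid sets)** A set $A\subset\mathcal D$ is *$\varepsilon$-rigid* if there are $\eta>0$ and $N$ such that, for all $n\ge N$ and $\psi,\chi\in A$,
$$\|\psi-\chi\|_{L_n}\le\eta\quad\Longrightarrow\quad|\psi(y_n)-\chi(y_n)|\le\varepsilon. \tag{1}$$

**Definition 3 (Trees)** A *tree with gap $\varepsilon>0$* is a family $(\psi_\omega)$ indexed by the infinite binary sequences, with the following property. For each finite binary word $\sigma$, of length $|\sigma|$, there is an integer $n_\sigma\ge|\sigma|+2$ such that
$$\psi_\omega=\psi_{\omega'}\ \text{ on }[0,L_{n_\sigma}]\qquad\text{and}\qquad|\psi_\omega(y_{n_\sigma})-\psi_{\omega'}(y_{n_\sigma})|\ge\varepsilon$$
whenever $\omega$ begins with $\sigma0$ and $\omega'$ begins with $\sigma1$.

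**Theorem 1 (Existence of a consistent estimator)** *Under (A1)–(A3), the following statements are equivalent.*

*(i) $\mathcal M$ is extrapolable at $(p_n)$.*

*(ii) There is a rule whose extrapolation error tends to zero for each $\psi\in\mathcal M$.*

*(iii) For every $\varepsilon>0$, $\mathcal M$ is a countable union of $\varepsilon$-rigid sets.*

*(iv) $\mathcal M$ contains no tree.*

*Under (A1) alone, (iii) implies (i) and (ii), and each of these implies (iv).*

No continuity or measurability is required in (ii). When (iv) fails, the failure is strong: if $\omega$ is drawn by tossing a fair coin, then any given estimator is inconsistent at $\psi_\omega$ almost surely (Lemma 1). Models defined by a rate condition, such as the Hall class, do not satisfy (A2), and only the last sentence of the theorem applies to them.

**Corollary 1 (Merging models)** *Under (A1), a countable union of extrapolable models, each satisfying (A2) and (A3), is extrapolable.*

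For instance, let $p_n\ge n^{-2}$ and consider the secant versions of the ET and Weissman approximations,
$$2q(1/n)-q(1/(n^2p_n))\qquad\text{and}\qquad q(1/n)^2/q(1/(n^2p_n)).$$
The set on which either one is equivalent to $q(p_n)$ satisfies (A2), (A3) and (ii). Hence one estimator is consistent wherever at least one of them is accurate. At the level of consistency, this is a compromise of the kind hoped for in [2, Section 4].

**Corollary 2 (No critical exponent)** *Suppose that $\mathcal M$ satisfies (A2) and (A3), and is extrapolable at $p_n=n^{-\tau_0}$ for some $\tau_0>1$. Let $\tau>1$ and $a\in(0,1)$. Then $\mathcal M$ is extrapolable at $p_n=n^{-\tau}$, by an estimator which ignores the $\lceil n^{1-a}\rceil-1$ largest observations.*

*The same estimator is consistent for dependent observations with common distribution $F\in\mathcal M$, provided that their empirical distribution function satisfies $n^a\sup|F_n-F|\to0$ in probability.*

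The next result measures the error when it does not vanish. An estimator has *accuracy* $r\in[0,\infty]$ on $\mathcal M$ if $\mathbb P(|\log(\hat q_n/q(p_n))|>r')\to0$ for all $r'>r$ and $\psi\in\mathcal M$. A rule has accuracy $r$ if $\limsup|\psi(y_n)-R_n(\psi)|\le r$ for all $\psi\in\mathcal M$.

**Theorem 2 (Best achievable error in $\mathcal D_0$)** *Let $p_n\le1/n$ and let $\mathcal M\subset\mathcal D_0$ satisfy (A2) and (A3). The best accuracy of an estimator and the best accuracy of a rule are both attained. Both are equal to*
$$r^*=\tfrac12\sup\{\varepsilon:\ \mathcal M\text{ contains a tree with gap }\varepsilon\},$$
*with $r^*=0$ if there is no tree.*

For heavy tails, the condition $np_n\to0$ cannot be removed from Theorem 1. If $p_n=1/n$, the rule $R_n(\psi)=\psi(L_n)$ makes no error, and yet the following holds.

**Proposition 1 (The boundary of the sample)** *No estimator of $q(1/n)$ is consistent for all distributions in MDA(Fréchet) with tail index $\gamma=1$.*

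## 3 Application to the sub-domains of MDA(Gumbel)

Let $K_1(s)=s\psi'(s)$, which is the function $K_1$ of the ET framework of [2]. Let $\mathcal G$ be the set of ultimately twice differentiable $\psi\in\mathcal D$ such that $K_1$ is regularly varying, with index $\theta_1$, and $K_1'$ is ultimately monotone. These are the assumptions made in [2].

With $\ell_1=\lim K_1$, the sub-domains $\mathrm{MDA}_1$, $\mathrm{MDA}_2$ and $\mathrm{MDA}_3$ of MDA(Gumbel) correspond to $\ell_1\in\{0,1\}$, $\ell_1\in(0,\infty)\setminus\{1\}$ and $\ell_1=\infty$. In MDA(Fréchet), $K_1(s)\sim\gamma s$. Consider the estimator
$$\hat q^{\,*}_n=\frac{X_{n-k_1+1,n}^{6}\,X_{n-k_3+1,n}^{3}}{X_{n-k_2+1,n}^{8}},\qquad k_j=\big\lceil n^{1-\tau_n^{-j}}\big\rceil, \tag{2}$$
and the condition
$$(\log\tau_n)^2\,K_1(L_n)=O(1). \tag{3}$$

**Theorem 3 (Exact range in $\mathcal G$)** *Let $np_n\to0$ and $\psi\in\mathcal G$.*

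*(i) If $(\tau_n)$ is bounded and (3) holds, then $\hat q^{\,*}_n/q(p_n)\to1$ in probability.*

*(ii) If $\ell_1>0$ and (3) fails, then $\{\chi\in\mathcal G:\chi'\sim\psi'\}$ contains a tree, and is therefore not extrapolable.*

When $\ell_1>0$, condition (3) forces $(\tau_n)$ to be bounded, so it is necessary and sufficient. The estimator (2) uses no information on $\psi$, whereas the lower bound holds even if $K_1$ is known up to equivalence. Three order statistics with this spacing were already used in [7], and for $\ell_1<\infty$ the existence of a consistent estimator follows from [7, Theorem 4].

Thus $\mathrm{MDA}_1$ and $\mathrm{MDA}_2$ have the same range, $\tau_n=O(1)$. The distinction between them is specific to the ET method. The restriction in $\mathrm{MDA}_3$ is real: the range there is
$$\log(1/(np_n))=O\big(L_n/\sqrt{K_1(L_n)}\big).$$
On log-Weibull tails, the Weissman approximation achieves this range with $o$ in place of $O$ [2, Theorem 3(iii)]. In $\mathcal G\cap\mathrm{MDA}(\text{Fréchet})$ the range is only $O(\sqrt{L_n})$. The much wider range in [2, Theorem 3(i)] is therefore due to the second-order condition assumed there.

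## 4 Application to tails with an unknown formula

The distributions used in practice have a property that a general member of $\mathcal G$ lacks: their tail is equivalent to a finite formula.

A set or function is *definable* if it can be described by a first-order formula over the reals using $+$, $\times$, $<$, $\exp$ and arbitrary real constants. This covers all expressions built from algebraic operations, powers, exponentials and logarithms, together with their inverses and derivatives. By Wilkie's theorem [19], this structure is *o-minimal*: every definable subset of $\mathbb R$ is a finite union of points and intervals. Everything below remains valid if countably many further functions are allowed, as long as o-minimality is preserved. Let
$$\mathcal E=\{\psi\in\mathcal D:\ \psi(s)-f(s)\to0\text{ for some definable }f\},\qquad \mathcal E_0=\{\psi\in\mathcal E:\ \psi(s)=O(\log s)\}.$$
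No bound is placed on the length of the formula, on its number of parameters or on the speed of convergence.

An unbounded distribution in $\mathcal D$ belongs to $\mathcal E$ as soon as $1-F$ is equivalent to a definable function $G$. Indeed, $\log G^{-1}(e^{-s})$ then lies between $\psi(s-o(1))$ and $\psi(s+o(1))$. Hence $\mathcal E_0$ contains the Gaussian, Gamma and Weibull distributions. The class $\mathcal E$ also contains the lognormal, log-Weibull, log-gamma, Student and Burr distributions.

**Theorem 4 (Exact range in $\mathcal E$ and $\mathcal E_0$)** *Suppose (A1) holds.*

*(i) $\mathcal E$ is extrapolable at $(p_n)$ if and only if $\log(1/p_n)=O(\log n)$.*

*(ii) $\mathcal E_0$ is extrapolable at $(p_n)$ if and only if $\log\log(1/p_n)=O(\log\log n)$.*

Within $\mathcal E$, two formulas can agree on the whole range of the data and then separate, for instance at a distant change point. The next result shows that such behavior is confined to exceptional parameters, which can be treated separately. It provides condition (iii) of Theorem 1.

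**Proposition 2 (Rigidity of definable families)** *Let $f_\theta(u)=f(\theta,u)$ be definable on $\Theta\times(0,\infty)$, with $f_\theta(u)=O(u)$ as $u\to\infty$ for each $\theta$. Let $\varepsilon>0$ and $\tau>1$. The set of functions $g$ such that $g-f_\theta\to0$ for some $\theta\in\Theta$ is a countable union of sets $A$ with the following property. There are $\eta\in(0,1)$ and $N$ such that, for all $u\ge N$ and $g,\tilde g\in A$,*
$$\sup_{[\eta u,u]}|g-\tilde g|\le\eta\quad\Longrightarrow\quad\sup_{[u,\tau u]}|g-\tilde g|\le2\varepsilon .$$

Table 1 compares the ranges. Unlike (2), the estimators behind Theorems 1, 2 and 4 are not meant for computation, and no rate of convergence is claimed for them.

| | ET [2] | Weissman [2] | Theorem 3 | Theorem 4 |
|---|---|---|---|---|
| Gaussian | $o(L_n)$ | $o(L_n)$ | $O(L_n)$ | $L_n^{O(1)}$ |
| Lognormal | $o(L_n^{1/2})$ | $o(L_n^{3/4})$ | $O(L_n^{3/4})$ | $O(L_n)$ |
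| Log-Weibull, $\beta>1$ | $o(L_n^{1-1/\beta})$ | $o(L_n^{1-1/(2\beta)})$ | $O(L_n^{1-1/(2\beta)})$ | $O(L_n)$ |

Table 1: Admissible size of $\log(1/(np_n))$. The last two columns are optimal over all estimators in the corresponding models.

## 5 Proofs of main results

**Proof of Theorem 1.** By Lemma 1, each of (i) and (ii) implies (iv). By Lemma 2, (iv) implies (iii). This is the only step that uses (A2) and (A3).

Assume (iii). Lemma 4 gives $x_n\to\infty$ with $L_n-x_n\to\infty$ and $x\rightsquigarrow y$. Lemma 3 then applies with $r=0$ and yields maps $T_n$. The rule $T_n(\psi)$ proves (ii). By Lemma 5, $\|\hat\psi_n-\psi\|_{x_n}\to0$ in probability, so the estimator $\exp T_n(\hat\psi_n)$ proves (i). ■

**Proof of Corollary 1.** Each model satisfies condition (iii) of Theorem 1, and so does their union. ■

**Proof of Corollary 2.** Theorem 1 and Lemma 4 give $L\rightsquigarrow\tau_0L$. Fix $\tau'\in(1,\tau_0)$. Reindexing by $m(n)=\lfloor n^b\rfloor$ shows that $bL\rightsquigarrow\tau'bL$ for every $b>0$. By transitivity, $aL\rightsquigarrow\tau L$. Apply Lemma 3 with $x_n=aL_n$ and $r=0$, and conclude by Lemma 5.

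For dependent data, let $d_n=n^{-1}+\sup|F_n-F|$. For $p=e^{-s}\ge n^{-a}>2d_n$, we have
$$q(p+d_n)\le\exp\hat\psi_n(s)\le q(p-2d_n),$$
where $q=e^{\psi(0)}$ on $[1,\infty)$. Since $n^ad_n\to0$ in probability, uniform continuity gives $\|\hat\psi_n-\psi\|_{aL_n}\to0$ in probability, which is all that Lemma 3 needs. ■

**Proof of Theorem 2.** By Lemma 1, no rule and no estimator has accuracy smaller than $r^*$. Suppose $r^*<\infty$. By Lemma 2, $\mathcal M$ is a countable union of $\varepsilon$-rigid sets for every $\varepsilon>2r^*$. Apply Lemma 3 with $x_n=L_n$ and $r=r^*$. The rule $T_n(\psi)$ has accuracy $r^*$, and so does the estimator $\exp T_n(\hat\psi_n)$ by the second part of Lemma 5. ■

**Proof of Proposition 1.** Suppose that $\hat q_n$ is consistent. Put $\psi_0(s)=s$, $n_0=1$ and
$$\psi_k(s)=\psi_{k-1}(s)+\min\{1,(s-L_{n_k}+k)_+/k\},$$
where $n_k$ will be chosen large, with $L_{n_k}-k\ge L_{n_{k-1}}+\log4$. The slopes of each $\psi_k$ and of $\psi=\lim\psi_k$ tend to 1. All these distributions are therefore in MDA(Fréchet) with $\gamma=1$.

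We have $\psi_k^{-1}\ge\psi_{k-1}^{-1}-1$ and $\psi_k'\ge\psi_{k-1}'$. The density of $\psi_k(E)$ with respect to the law of $\psi_{k-1}(E)$ is thus at most $e$. It equals 1 outside a set of probability $e^k/n_k$. The likelihood ratio of $n_k$ observations hence has second moment at most $\exp(e^{k+2})$, whatever $n_k$ is.

By the Cauchy–Schwarz inequality and consistency at $\psi_{k-1}$, we can choose $n_k$ so that
$$\mathbb P_{\psi_k}\big(|\log\hat q_{n_k}-\psi_{k-1}(L_{n_k})|>1/2\big)\le1/4 .$$
Now $\psi=\psi_k$ on $[0,L_{n_k}+\log4]$, so the two samples of size $n_k$ can be coupled to coincide with probability at least $3/4$. Moreover $\psi(L_{n_k})=\psi_{k-1}(L_{n_k})+1$. Hence $\mathbb P_\psi(|\log\hat q_{n_k}-\psi(L_{n_k})|\ge1/2)\ge1/2$ for all $k$, a contradiction. ■

**Proof of Theorem 3.** (i) Put $g(u)=\psi(e^u)$, $u_n=\log L_n$ and $v_n=\log\tau_n$. Since $L_n-L_n/\tau_n=(y_n-L_n)/\tau_n\to\infty$, Lemma 5 gives
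$$\log\big(q(p_n)/\hat q^{\,*}_n\big)=g(u_n+v_n)-6g(u_n-v_n)+8g(u_n-2v_n)-3g(u_n-3v_n)+o_P(1).$$
This combination of values of $g$ vanishes on quadratic polynomials. For any constant $c$, it is therefore $O(v_n^2\sup|g''-c|)$, the supremum being over $[u_n-3v_n,u_n+v_n]$. The monotone density theorem [4, Theorem 1.7.2] gives
$$g''(u)=e^uK_1'(e^u)=(\theta_1+o(1))K_1(e^u).$$
If $\ell_1<\infty$, then $\theta_1\ell_1=0$ and $g''\to0$, and we take $c=0$. If $\ell_1=\infty$, then (3) implies $v_n\to0$, and $c=\theta_1K_1(L_n)$ gives the bound $o(v_n^2K_1(L_n))=o(1)$.

(ii) We first find a non-negative, non-decreasing, concave function $K\sim K_1$ on $[0,\infty)$. If $\ell_1<\infty$, take $K=\ell_1$. Otherwise, let $\gamma=\lim K_1'=\lim\psi'$, which is finite since $\psi\in\mathcal D$. If $\gamma>0$, take $K(s)=\gamma s$. If $\gamma=0$, then $K_1'$ ultimately decreases to zero, and we take $K(s)=K_1(s+s_0)$ with $s_0$ large.

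Since (3) fails and $\liminf K>0$, the sequence $K(L_n)\min(v_n,v_n^2)$ is unbounded. Choose $3\le n_1<n_2<\cdots$ and write
$$a_k=L_{n_k},\qquad b_k=y_{n_k},\qquad w_k=v_{n_k},\qquad c_k=2^{-k-1}K(a_k).$$
We may arrange that $a_k+2\le b_k\le a_{k+1}$ and $c_k\min(w_k,w_k^2)\ge32$. Define
$$B_{k,1}(s)=\min\Big(\frac s{a_k},2\Big),\qquad B_{k,0}(s)=\min\Big(\frac s{a_k},\,2,\,1+\frac{s-a_k}{2b_k}\Big),$$
$$K_\omega=\mathbb I\{\ell_1=\infty\}K+\sum_{k\ge1}c_kB_{k,\omega_k},\qquad \psi_\omega(s)=\int_1^{\max(s,1)}\Big(\int_{t-1}^tK_\omega\Big)\frac{dt}t .$$

Each $K_\omega$ is concave and non-decreasing, and $K_\omega\sim K$. For $\ell_1<\infty$, this holds because $\sum2c_k=\ell_1$. For $\ell_1=\infty$, concavity gives $c_kB_{k,\omega_k}\le2^{-k}K$, each term is $o(K)$, and dominated convergence applies. It follows that $s\psi_\omega'(s)$ is continuously differentiable and concave for $s>1$, and equivalent to $K_1$. Thus $\psi_\omega\in\mathcal G$ and $\psi_\omega'\sim\psi'$.

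Suppose that $\omega$ and $\omega'$ first differ at index $k$. On $[0,b_k]$ we have $K_\omega-K_{\omega'}=\pm c_kD$, where $D=B_{k,1}-B_{k,0}$. The function $D$ vanishes on $[0,a_k]$, and $D(s)\ge\frac12\min(s/a_k-1,1)$ on $[a_k,b_k]$. Hence $\psi_\omega=\psi_{\omega'}$ on $[0,a_k]$. Since $b_k-1\ge(a_k+b_k)/2\ge a_ke^{w_k/2}$,
$$|\psi_\omega(b_k)-\psi_{\omega'}(b_k)|\ge c_k\int_{a_k}^{b_k-1}\frac{D(s)}{2s}\,ds\ge\frac{c_k}4\int_0^{w_k/2}\min(u,1)\,du\ge\frac{c_k\min(w_k,w_k^2)}{32}\ge1 .$$
This is a tree with gap 1, and Lemma 1 completes the proof. ■

**Proof of Proposition 2.** We use the following consequences of o-minimality [18, Chapters 3, 4 and 7].

- A definable function of one variable is monotone and of class $C^j$ on each of finitely many pieces, for any given $j$. In a definable family, the number of pieces is bounded.
- A definable set is a finite union of cells, on each of which a given definable function is $C^1$. Fibers of cells are cells. A cell of dimension $d$ is definably homeomorphic to an open subset of $\mathbb R^d$.
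- A definable subset of $\mathbb R^d$ with empty interior has dimension less than $d$, is nowhere dense and has measure zero.

The last fact gives a *shrinking principle*: if countably many definable sets cover almost all of an open box, then one of them contains a sub-box.

We argue by induction on $\dim\Theta$. By cell decomposition, we may assume that $\Theta$ is open in $\mathbb R^d$, equipped with the maximum norm. For $\eta\in(0,1)$, call $\theta'\in\Theta$ an *$(\eta,u)$-rival* of $\theta$ if
$$|\theta'-\theta|\le\eta,\qquad\sup_{[\eta u,u]}|f_{\theta'}-f_\theta|\le\eta,\qquad\sup_{[u,\tau u]}|f_{\theta'}-f_\theta|>\varepsilon .$$
A rival remains one when $\eta$ increases. Call $\theta$ *bad* if, for every $\eta$, it has $(\eta,u)$-rivals for arbitrarily large $u$. By o-minimality, it then has them for all large $u$. The set of bad parameters is definable, and it is empty if $d=0$.

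*Step 1: parameters which are not bad.* For such a $\theta$, there is an integer $m\ge\max(2,1/\varepsilon)$ such that $\theta$ has no $(1/m,u)$-rival for $u\ge m$. Group the corresponding functions $g$ according to three data: the integer $m$, a grid cube of side $1/m$ containing $\theta$, and an integer $m'\ge1$ such that $|g-f_\theta|\le1/(3m)$ on $[m',\infty)$. There are countably many groups. Each has the required property, with $\eta=1/(3m)$ and $N=mm'$.

It remains to prove that the bad set has empty interior, since the induction hypothesis then applies to it. Suppose that it contains an open box $V$.

*Step 2: growth of the gradient.* By cell decomposition and the shrinking principle, we may assume that $f$ is $C^1$ and $|f(\theta,u)|\le N_0u$ on $V\times(N_0,\infty)$, for some $N_0$. On segments parallel to the axes, $f(\cdot,u)$ has a bounded number of intervals of monotonicity. Hence $\int_V|\nabla_\theta f(\theta,u)|\,d\theta=O(u)$.

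The definable function $|\nabla_\theta f(\theta,u)|/u$ has a limit as $u\to\infty$. By Fatou's lemma, this limit is finite for almost all $\theta$. After shrinking $V$, we have $\nabla_\theta f(\theta,u)=O(u)$ for every $\theta\in V$.

*Step 3: nearby parameters have few continuations.* The bounded sets
$$B(\theta^*,u,\zeta)=\Big\{\theta\in\Theta:\ |\theta-\theta^*|\le\zeta,\ \sup_{[u/2,u]}|f_\theta-f_{\theta^*}|\le\zeta\Big\}$$
form a definable family. A cell decomposition of this family writes each of them as a union of at most $M$ cells, with $M$ fixed. Each bounded cell is parametrized by an open cube, by placing the free coordinates one after another affinely between their bounds. The images of segments form a definable family of continuous, piecewise $C^1$ paths $c$, which join any two points of a cell inside that cell. There is an $M'$ such that the coordinates of $c$, and the functions $f(c(\cdot),s)$, have at most $M'$ intervals of monotonicity, for all such $c$ and all $s$.

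Choose $k$ with $2^k>M$, and put $\Lambda=\tau^k$. By Lemma 6, each $\theta\in V$ admits an integer $C\ge2N_0$ such that
$$|v\cdot\nabla_\theta f(\theta,s)|\le C\Big(|v|+\int_{1/2}^1|v\cdot\nabla_\theta f(\theta,tu)|\,dt\Big) \tag{4}$$
for all $v\in\mathbb R^d$, $u>C$ and $s\in[u,\Lambda u]$. For given $C$, this condition defines a closed subset of $V$. By Baire's theorem, we may shrink $V$ so that one $C$ works throughout.

Let $u>C$ and $B(\theta^*,u,\zeta)\subset V$, and take one of the paths $c$ in this set. Each coordinate of $c$ has total variation at most $2M'\zeta$. So does $f(c(\cdot),tu)$, for each $t\in[1/2,1]$. Integrating (4) along the path, with $v=c'$, gives
$$\sup_{[u,\Lambda u]}|f_\theta-f_{\theta'}|\le2C(d+1)M'\zeta \tag{5}$$
whenever $\theta$ and $\theta'$ lie in the same cell of $B(\theta^*,u,\zeta)$.

*Step 4: rivals exist uniformly.* Let $O_\eta$ be the set of points of $V$ which admit a neighborhood $W$ and a number $N$ such that every point of $W$ has an $(\eta,u)$-rival for every $u\ge N$. This set is open, and it is dense in $V$ by the shrinking principle. The set $\bigcap_\eta O_\eta=\bigcap_{m\ge2}O_{1/m}$ is definable, and it is dense by Baire's theorem. It therefore contains a closed box $V'$, with center $\theta^*$ and a radius $\zeta$ so small that the right-hand side of (5) is at most $\varepsilon/2$.

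Take $\eta$ with $k\eta\le\min(\zeta,\varepsilon/4)$ and $\eta\Lambda\le1/2$. By compactness, there is $u>C$ such that every point of $V'$ has an $(\eta,u')$-rival for every $u'\ge u$.

*Step 5: too many continuations.* Put $\theta_\emptyset=\theta^*$. For a word $\sigma$ of length $j<k$, let $\theta_{\sigma0}=\theta_\sigma$, and let $\theta_{\sigma1}$ be an $(\eta,\tau^ju)$-rival of $\theta_\sigma$. All these points lie in $V'$, because $k\eta\le\zeta$.

A move at depth $j$ changes $f_\theta$ by at most $\eta$ on $[u/2,\tau^ju]$. The points attached to the $2^k$ words of length $k$ therefore belong to $B(\theta^*,u,\zeta)$. Consider two such words, which split at depth $j$. Just after the split, their functions differ by more than $\varepsilon$ at some $s\in[\tau^ju,\tau^{j+1}u]$. Each later move changes the value at $s$ by at most $\eta$, so the final difference exceeds $\varepsilon-2k\eta\ge\varepsilon/2$.

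By (5), the $2^k$ points lie in distinct cells. This contradicts $2^k>M$. ■

**Proof of Theorem 4.** *Sufficiency.* Once real constants are replaced by parameters, there are only countably many formulas. For each one, let $\Theta$ be the definable set of parameters for which it describes a function on $(0,\infty)$ that is $O(u)$. Apply Proposition 2 to each of these families.

For (i), take $g=\psi$, which is $O(u)$ because $\psi\in\mathcal D$, together with $u=L_n$ and $\tau>\limsup y_n/L_n$. For (ii), take $g=\psi\circ\exp$, $u=\log L_n$ and $\tau>\limsup(\log y_n)/\log L_n$. In both cases, the model is a countable union of $2\varepsilon$-rigid sets for every $\varepsilon>0$. Theorem 1 applies.

*Necessity.* Put $\lambda(s)=s$ in case (i) and $\lambda(s)=\log(1+s)$ in case (ii). The submodel
$$\{\psi\in\mathcal D:\ \psi-\gamma\lambda\to0\text{ for some }\gamma\in[1,2]\}$$
satisfies (A2) and (A3). If it is extrapolable, Theorem 1 writes it as a countable union of 1-rigid sets. By Baire's theorem, one of them contains $\gamma\lambda$ for a set of $\gamma$ which is dense in some interval. Let $\eta$ be its constant in (1).

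For each large $n$, we can find $\gamma,\gamma'$ in this set with $\eta/2\le|\gamma-\gamma'|\lambda(L_n)\le\eta$. Then (1) gives $\lambda(y_n)\le(2/\eta)\lambda(L_n)$, which is the stated condition. ■

## Appendix: Auxiliary results

The first lemma shows that a tree defeats every method.

**Lemma 1** *Let $(\psi_\omega)$ be a tree with gap $\varepsilon$. Fix a rule $(R_n)$ and an estimator $(\hat q_n)$. For almost every $\omega$ under fair coin tossing,*
$$\limsup_n|R_n(\psi_\omega)-\psi_\omega(y_n)|\ge\frac\varepsilon2\qquad\text{and}\qquad\limsup_n\mathbb P_{\psi_\omega}\Big(|\log\hat q_n-\psi_\omega(y_n)|\ge\frac\varepsilon2\Big)\ge\frac18 .$$

**Proof.** Fix $\sigma$ and put $n=n_\sigma$. All the $\psi_\omega$ with $\omega$ beginning with $\sigma$ agree on $[0,L_n]$. For $b\in\{0,1\}$, let $S_b$ be the open $\varepsilon/2$-neighborhood of $\{\psi_\omega(y_n):\omega\text{ begins with }\sigma b\}$. The sets $S_0$ and $S_1$ are disjoint.

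Realize the samples as $X_i=\exp\psi_\omega(E_i)$. The event $\Omega_n=\{\max_{i\le n} E_i\le L_n\}$ has probability $(1-1/n)^n\ge1/4$. On this event, $\hat q_n$ is the same for all $\omega$ beginning with $\sigma$. Hence there is a bit $b(\sigma)$ such that $\Omega_n\cap\{\log\hat q_n\notin S_{b(\sigma)}\}$ has probability at least $1/8$.

Under coin tossing, the events $\{\omega_{k+1}=b(\omega_1\cdots\omega_k)\}$ are independent and have probability $1/2$. Infinitely many of them occur almost surely, which proves the second claim. For the first, choose $b(\sigma)$ so that the common value of $R_n(\psi_\omega)$ lies outside $S_{b(\sigma)}$. ■

Conversely, a lack of rigidity produces a tree.

**Lemma 2** *Assume (A2) and (A3). If $\mathcal M$ is not a countable union of $\varepsilon$-rigid sets, then it contains a tree with gap $\varepsilon'$ for every $\varepsilon'\in(0,\varepsilon)$.*

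**Proof.** Write $\mathcal M=\pi(P)$, with $P$ a complete separable metric space and $\pi$ continuous. Call a subset of $P$ *small* if its image is a countable union of $\varepsilon$-rigid sets. Since $P$ has a countable base, the union of all small open sets is small. Its complement $Z$ is thus closed and non-empty. No non-empty relatively open subset $O\cap Z$ of $Z$ is small, since the open set $O$ would then be small. In particular, the image of such a subset is not $\varepsilon$-rigid.

*An approximate tree.* Put $\eta_k=(\varepsilon-\varepsilon')2^{-k-1}$ and $V_\emptyset=Z$. Suppose that $V_\sigma$ is non-empty and relatively open in $Z$, with $|\sigma|=k$. There are $z_0,z_1\in V_\sigma$ and an integer $n_\sigma\ge k+2$, larger than those attached to the proper prefixes of $\sigma$, such that
$$\|\pi(z_0)-\pi(z_1)\|_{L_{n_\sigma}}\le\eta_k/4,\qquad|\pi(z_0)(y_{n_\sigma})-\pi(z_1)(y_{n_\sigma})|>\varepsilon .$$
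Let $g_\sigma=\pi(z_0)-\eta_k/2$. Choose relatively open sets $V_{\sigma b}\ni z_b$, of diameter at most $2^{-k}$, whose closures lie in $V_\sigma$. By continuity, we can take them so small that the second inequality holds for all pairs in $V_{\sigma0}\times V_{\sigma1}$, and that
$$\pi(z)-\eta_k\le g_\sigma\le\pi(z)\quad\text{on }[0,L_{n_\sigma}],\qquad z\in V_{\sigma0}\cup V_{\sigma1}. \tag{6}$$
By completeness, the sets $V_\sigma$ along a sequence $\omega$ have one common point. Let $\chi_\omega\in\mathcal M$ be its image.

*An exact tree.* Fix $\omega$. Let $g_k$ and $t_k$ denote $g_\sigma$ and $L_{n_\sigma}$ for the prefix $\sigma$ of length $k$. Put $\psi_\omega=g_0$ on $[0,t_0]$ and, for $t_{k-1}<s\le t_k$,
$$\psi_\omega(s)=\max\Big\{\psi_\omega(t_{k-1}),\ g_k(s)-\eta_{k-1}\frac{t_k-s}{t_k-t_{k-1}}\Big\}.$$
This function is non-decreasing. It is continuous, because (6) gives
$$\psi_\omega(t_{k-1})\ge g_{k-1}(t_{k-1})\ge g_k(t_{k-1})-\eta_{k-1}.$$
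By (6) and induction, $0\le\chi_\omega-\psi_\omega\le\eta_{k-1}+\eta_k$ on $[t_{k-1},t_k]$. Hence $\psi_\omega-\chi_\omega\to0$, so $\psi_\omega\in\mathcal D$, and $\psi_\omega\in\mathcal M$ by (A2).

The restriction of $\psi_\omega$ to $[0,t_k]$ depends only on the first $k$ bits of $\omega$. Finally, $0\le\chi_\omega-\psi_\omega\le\varepsilon-\varepsilon'$ everywhere, so the gaps are at least $\varepsilon'$. ■

Rigidity also yields rules that tolerate noise.

**Lemma 3** *Let $x_n\to\infty$ with $x_n\le y_n$ ultimately, and let $0\le r<\infty$. Suppose that, for every $\varepsilon>2r$, $\mathcal M$ is a countable union of sets satisfying Definition 2 with $x_n$ in place of $L_n$. Then there are Borel maps $T_n$, on the space of bounded functions on $[0,x_n]$ with the uniform norm, with the following property. For each $\psi\in\mathcal M$ and $r'>r$, there are $\eta>0$ and $N$ such that*
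$$n\ge N,\quad\|f-\psi\|_{x_n}\le\eta\quad\Longrightarrow\quad|T_n(f)-\psi(y_n)|\le r'. \tag{7}$$

**Proof.** We first treat a single $r'$. Take $\varepsilon\in(2r,2r')$ and write $\mathcal M=\bigcup_kA_k$, with constants $\eta_k$ and $N_k$. We may assume that $\eta_k\le r'-\varepsilon/2$. Let $A_k'$ be a countable subset of $A_k$, dense for locally uniform convergence.

Given $f$, let $\hat k$ be the least $k$ such that $\inf_{\chi\in A_k}\|f-\chi\|_{x_n}<\eta_k/4$. Let $T_n(f)$ be the midpoint between the infimum and the supremum of
$$\{\chi(y_n):\ \chi\in A'_{\hat k},\ \|f-\chi\|_{x_n}<\eta_{\hat k}/2\}. \tag{8}$$
Set $T_n(f)=0$ if $\hat k$ does not exist or if this set is unbounded. This map is Borel.

Let $\psi\in A_{k_0}$, and let $D_k$ be the increasing limit of $\inf_{\chi\in A_k}\|\psi-\chi\|_t$ as $t\to\infty$. Take $n$ large and $\|f-\psi\|_{x_n}$ small. Then $\hat k\le k_0$, and none of the finitely many $k\le k_0$ with $D_k>\eta_k/4$ is selected.

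Hence there is $\chi\in A'_{\hat k}$ with $\|\psi-\chi\|_{y_n}<\eta_{\hat k}/3$, even though $\psi$ may not belong to $A_{\hat k}$. The value $\chi(y_n)$ lies in the set (8), whose diameter is at most $\varepsilon$ by rigidity. Thus $|T_n(f)-\psi(y_n)|\le\varepsilon/2+\eta_{\hat k}/3\le r'$.

Now let $T_n^{(j)}$ be the maps obtained for $r'=r+2^{-j}$. Put $z_1=T_n^{(1)}(f)$. Let $z_{j+1}$ be the point of $[z_j-2^{-j-1},z_j+2^{-j-1}]$ nearest to $T_n^{(j+1)}(f)$, and redefine $T_n(f)=\lim_j z_j$.

Let $I_j$ be the closed interval with center $\psi(y_n)$ and radius $r+2^{-j}$. If $z_j\in I_j$, then $[z_j-2^{-j-1},z_j+2^{-j-1}]$ meets $I_{j+1}$. If moreover $T_n^{(j+1)}(f)\in I_{j+1}$, it follows that $z_{j+1}\in I_{j+1}$. So whenever $T_n^{(i)}(f)\in I_i$ for all $i\le j$, we have $z_j\in I_j$ and $|T_n(f)-\psi(y_n)|\le r+2^{1-j}$. This proves (7) for every $r'>r$. ■

The next lemma iterates the extrapolation. This moves the window $[0,L_n]$ back into the range of intermediate quantiles.

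For sequences $a_n,b_n\to\infty$, write $a\rightsquigarrow b$ if, for every $\varepsilon>0$, $\mathcal M$ is a countable union of sets $A$, each admitting $\eta>0$ and $N$ such that
$$\|\psi-\chi\|_{a_n}\le\eta\ \Longrightarrow\ \|\psi-\chi\|_{b_n}\le\varepsilon\qquad(n\ge N,\ \psi,\chi\in A).$$
This relation is preserved if $a$ is increased, if $b$ is decreased, or if both are reindexed by integers $m(n)\to\infty$.

**Lemma 4** *The relation $\rightsquigarrow$ is transitive. If (A1) and condition (iii) of Theorem 1 hold, then $L\rightsquigarrow y$. Moreover, $x\rightsquigarrow y$ for some $x_n\to\infty$ with $L_n-x_n\to\infty$.*

**Proof.** Suppose that $a\rightsquigarrow b\rightsquigarrow c$. Decompose $\mathcal M$ for $b\rightsquigarrow c$ into sets $A_k$ with constants $\eta_k$. Intersect each $A_k$ with the sets of a decomposition for $a\rightsquigarrow b$ at tolerance $\eta_k$. This proves $a\rightsquigarrow c$.

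Now assume (iii). Split each $\varepsilon$-rigid set according to an integer $k$ such that $|\psi(s)-\psi(t)|\le\varepsilon$ whenever $|s-t|\le1/k$. On one piece, take $\eta\le\varepsilon$ in (1), and take $N$ so large that also $|y_{m+1}-y_m|\le1/k$ for $m\ge N$.

For large $n$, each $s\in[L_n,y_n]$ is within $1/k$ of some $y_m$ with $N\le m\le n$. If $\|\psi-\chi\|_{L_n}\le\eta$, then (1) at index $m$ gives $|\psi(s)-\chi(s)|\le3\varepsilon$. Hence $L\rightsquigarrow y$.

Finally, let $m(n)=\min\{m:y_m\ge L_n\}$ and $x_n=L_{m(n)}$. Then $m(n)\to\infty$ and $y_{m(n)}-L_n\to0$. By (A1),
$$L_n-x_n=y_{m(n)}-L_{m(n)}+o(1)\to\infty.$$
Reindexing gives $x\rightsquigarrow L$, and transitivity gives $x\rightsquigarrow y$. ■

For $0\le s\le L_n$, define $\hat\psi_n(s)=\log X_{n-k+1,n}$, where $k=\lceil ne^{-s}\rceil$.

**Lemma 5** *If $\psi\in\mathcal D$ and $L_n-x_n\to\infty$, then $\|\hat\psi_n-\psi\|_{x_n}\to0$ in probability. If $\psi\in\mathcal D_0$, the same holds with $x_n=L_n$.*

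**Proof.** By Rényi's representation, we may write $\hat\psi_n(s)=\psi(S_n(s))$, where $S_n(s)=\sum_{i=k}^n\xi_i/i$ and the $\xi_i$ are independent standard exponential variables. Let $\kappa=ne^{-x}\ge1$. For $s\le x$, we have $|\mathbb ES_n(s)-s|\le1/\kappa$. Kolmogorov's maximal inequality gives
$$\mathbb P\Big(\sup_{s\le x}|S_n(s)-s|>t+\frac1\kappa\Big)\le\frac1{t^2}\sum_{i\ge\kappa}\frac1{i^2}\le\frac2{\kappa t^2}.$$
Uniform continuity proves the first claim. For the second, use the first claim on $[0,L_n/2]$. On $[L_n/2,L_n]$, use the bound with $\kappa=1$ and the fact that $\psi(s+t)-\psi(s-t)\to0$ for each fixed $t$. ■

The last lemma is an inequality of Remez type for definable functions.

**Lemma 6** *Let $h:(N,\infty)\to\mathbb R^d$ be definable, with $h(u)=O(u)$, and let $\Lambda>1$. There is a constant $C$ such that, for all $v\in\mathbb R^d$, $u>C$ and $s\in[u,\Lambda u]$,*
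$$|v\cdot h(s)|\le C\Big(|v|+\int_{1/2}^1|v\cdot h(tu)|\,dt\Big).$$

**Proof.** We work with germs at infinity in the variable $x=\log u$. Every definable germ has a limit in $[-\infty,\infty]$. In particular, the derivative of a bounded definable germ tends to zero.

Write the space of germs $v\cdot h(e^x)$ as $W_0\oplus W_1$, where $W_0$ consists of the bounded germs. The component in $W_0$ is linear in $v$, so it is at most $C|v|$ on a fixed half-line. It is therefore enough to prove that
$$\sup_{[x,\,x+\log\Lambda]}|w|\le C\int_{x-\log2}^x|w| \tag{9}$$
for all $w\in W_1$ and all $x$ beyond a fixed point.

Ratios of non-zero germs have limits. Successive elimination thus gives a basis $w_1,\dots,w_m$ of $W_1$ with $|w_1|\to\infty$ and $w_j=o(w_{j+1})$. Call a non-zero definable germ $w$ *moderate* if $\log|w(x)|=O(x)$. In that case $w'/w$ has a finite limit. The $w_j$ are moderate.

We claim that any $m$ moderate germs with $w_j=o(w_{j+1})$ solve a common linear differential equation of order $m$, with leading coefficient 1 and bounded coefficients. This is trivial for $m=0$. For $m\ge1$, put $\tilde w_j=(w_j/w_1)'$ for $2\le j\le m$.

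Since $w_j/w_1$ is moderate, $\tilde w_j=O(w_j/w_1)$. Since $w_j/w_1$ is unbounded, $\tilde w_j$ is not integrable, so $|\tilde w_j|\ge e^{-x}$ ultimately. The $\tilde w_j$ are therefore moderate, and $\tilde w_j=o(\tilde w_{j+1})$ by l'Hôpital's rule. By induction, they are annihilated by a suitable operator $Q$ of order $m-1$.

The operator $w\mapsto w_1Q((w/w_1)')$ annihilates $w_1,\dots,w_m$ and has leading coefficient 1. Its coefficients are polynomials in those of $Q$, in $w_1'/w_1$ and in the derivatives of $w_1'/w_1$. They are bounded, which proves the claim.

Now let $w\in W_1$ and $J=\sum_{j<m}|w^{(j)}(x)|$. By Gronwall's inequality, $|w|$ and $|w^{(m)}|$ are at most $C_1J$ on $[x-\log2,x+\log\Lambda]$. For $0<\lambda<\log2$, consider the Taylor polynomial of $w$ at $x$ of degree $m-1$. By equivalence of norms, its mean absolute value on $[x-\lambda,x]$ is at least $c\lambda^{m-1}J$, with $c=c(m)>0$. The remainder on this interval is at most $C_1\lambda^mJ$.

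For a small fixed $\lambda$, we obtain $\int_{x-\lambda}^x|w|\ge c\lambda^mJ/2$, and (9) follows. ■
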